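\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\IAT}{IAT}

\title{Sharp Relaxation Time and Optimal Tuning of the Reversible Jump Algorithm with Light-Tailed Birth Proposals on a Gaussian Product Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gagnon, B\'edard and Desgagn\'e derived a diffusion limit and tuning rules for a reversible jump algorithm on nested product models with about $n$ parameters. They assumed that the proposal for a new parameter has bounded importance weights. We show that their conclusions do not extend to weights of infinite variance, and we identify what replaces them when the parameters are standard normal. For a centred normal proposal with variance $s^2<1/2$, the relaxation time is asymptotic to an explicit multiple of $n^{2-2s^2}(\log n)^{3s^2-2}$. On this time scale, the stationary model indicator converges weakly to an Ornstein--Uhlenbeck process. Every exponent between $1$ and $2$ thus occurs, and with fixed tuning no positive proposal density gives an exponent outside $[1,2]$. The speed of the model indicator depends on the parameter updates. Asymptotically, these should be accepted at rate $0.234$ and proposed with probability $1-2s^2$. In this family a poorer proposal therefore calls for fewer attempted model switches, which is the opposite of the existing guideline.
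\end{abstract}

\section{Introduction}

The reversible jump (RJ) algorithm of Green (1995) is a Markov chain Monte Carlo method for sampling a model together with its parameters. For nested models, its simplest version has three moves: an update of the current parameters, a birth that appends a parameter, and a death that removes the last one. The user chooses the scale of the updates, the density $q$ of the appended parameter, and the probability of each move.

In fixed dimension, Roberts et al.\ (1997) settled the choice of scale for product targets by means of a diffusion limit, which gave the $0.234$ rule. Gagnon et al.\ (2019) brought this approach to the RJ algorithm. Their Model $K$ has $n+K$ independent parameters with density $f$, and they assume that $f/q$ is bounded. On the time scale $n$, the model indicator and the first parameter then converge to independent diffusions, and parameter updates contribute nothing to the speed of the model indicator. The resulting advice is to attempt more model switches when $q$ is poor. The authors express this advice through the acceptance rate of the switches and propose it for more general settings.

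Gagnon and Doucet (2021) later obtained scaling limits for idealised reversible and non-reversible jump samplers. For general proposals, Qin (2024) bounds the spectral gap of a trans-dimensional chain by the decomposition technique described in Madras and Randall (2002). In the setting above, with $f$ normal, this technique places the relaxation time between the orders $n$ and $n^2$. It cannot say where, because it sees $q$ only through average acceptance probabilities. The case of a proposal with too light a tail is of particular concern, since such proposals are known to be harmful for independence samplers (Mengersen and Tweedie, 1996).

In this paper we keep the algorithm and target of Gagnon et al.\ (2019), with $f=\mathcal N(0,1)$. We take $q=\mathcal N(0,s^2)$ with $s^2<1/2$, or more generally a symmetric density with the same tail behaviour. Let $\tau$ and $b$ be the probabilities of proposing an update and a birth, and let $\ell$ be the scale of the updates. For normal $q$, we prove that the relaxation time is asymptotic to
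\begin{equation}\label{eq:intro}
\text{const}(s)\;
\frac{n^{2-2s^2}(\log n)^{3s^2-2}}{b^{2s^2}\,\{\tau\ell^2\Phi(-\ell/2)\}^{1-2s^2}},
\end{equation}
with an explicit constant, where $\Phi$ is the standard normal distribution function. We also prove a diffusion limit for the stationary model indicator on this time scale. The order $n$ cannot be recovered by any choice of the three move probabilities, even one that depends on $n$. The best value of $\tau$ is $1-2s^2$, and the rule based on the acceptance rate loses a factor that is unbounded as $s\to0$.

The mechanism is that of a random walk among heavy-tailed resistances. Such walks are subdiffusive when the resistances are frozen (Kawazu and Kesten, 1984). Slowly changing environments have been studied through effective medium approximations (Harrison and Zwanzig, 1985), rigorously for dynamical percolation (Peres et al., 2015), and recently for resampled heavy-tailed resistances (arXiv:2612.27202). In the RJ algorithm, a resistance is discarded when its parameter dies, and the remaining ones evolve through a joint Metropolis step. The first feature leads to a recursion of effective medium type that is exact for a Gaussian comparison chain. We solve its limiting form with Szeg\H{o}'s theorem, and we show that the Metropolis step does not change the answer. We work with Dirichlet forms, as Zanella et al.\ (2017) did for optimal scaling in fixed dimension.

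Section~\ref{sec:context} describes the sampling context. The results are stated in Section~\ref{sec:results}, and their consequences for tuning are discussed in Section~\ref{sec:practice}. The proofs follow the conclusion, in Sections~\ref{sec:proof} to~\ref{sec:props}.

\section{Sampling Context}\label{sec:context}

Let $f$ be the standard normal density. For a vector $\mathbf x$ we write $f(\mathbf x)=\prod_i f(x_i)$. Set $N=\lfloor\sqrt n\log n\rfloor$ and $z_k=(k-N/2)/\sqrt n$. The target is
\[
\pi_n(k,\mathbf x)=p_n(k)f(\mathbf x),\qquad k\in\{1,\dots,N\},\quad \mathbf x\in\R^{n+k},
\]
where the model probabilities satisfy
\begin{equation}\label{eq:pn}
p_n(k)=(1+o(1))\,f(z_k)/\sqrt n\qquad\text{uniformly in }k.
\end{equation}
The distribution used by Gagnon et al.\ (2019) has this property. At distance $j$ from the nearest mode it is proportional to $\prod_{i\le j}(1-(i-e)/n)$, with $e\in\{0,1/2\}$, and the logarithm of this product is $-j^2/(2n)+O(N/n+N^3/n^2)$.

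Fix $\ell>0$, a positive density $q$, and positive probabilities $\tau,b,d$ with $\tau+b+d=1$. We set $p_n(0)=p_n(N+1)=0$. From the state $(k,\mathbf x)$, the algorithm makes one of the following moves.
\begin{enumerate}
\item With probability $\tau$, it draws $\mathbf y\sim\mathcal N(\mathbf x,\ell^2(n+k)^{-1}I_{n+k})$ and accepts $(k,\mathbf y)$ with probability $1\wedge\{f(\mathbf y)/f(\mathbf x)\}$.
\item With probability $b$, it draws $y\sim q$ and accepts $(k+1,(\mathbf x,y))$ with probability
\[
1\wedge\frac{d\,p_n(k+1)f(y)}{b\,p_n(k)q(y)}.
\]
\item With probability $d$, it proposes to delete $x_{n+k}$ and accepts with probability
\[
1\wedge\frac{b\,p_n(k-1)q(x_{n+k})}{d\,p_n(k)f(x_{n+k})}.
\]
\end{enumerate}
The resulting chain $\mathsf X_m=(K(m),\mathbf X(m))$ is reversible with respect to $\pi_n$. We denote its kernel by $P_n$, and we always take $\mathsf X_0\sim\pi_n$. Gagnon et al.\ (2019) use the parametrisation
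\begin{equation}\label{eq:A}
b=(1-\tau)A/(A+1),\qquad d=(1-\tau)/(A+1),
\end{equation}
and require $f/q\le A/2$. Here $A>0$ is arbitrary, and that requirement is replaced by the following one.

\medskip
\noindent\textbf{Assumption (Q).} \emph{The density $q$ is even, positive and continuously differentiable, and for some $s^2\in(0,1/2)$,
\[
(\log q)'(x)/x\to-1/s^2\qquad\text{as }x\to\infty.
\]}

The main example is $q=\mathcal N(0,s^2)$. Under (Q) we have $\int f^2/q=\infty$, so the importance weights $f/q$ have infinite variance under $q$.

We measure performance in two ways. The Dirichlet form is $\cE(F)=\frac12\E[(F(\mathsf X_1)-F(\mathsf X_0))^2]$. The relaxation time, which is the inverse of the right spectral gap, and the integrated autocorrelation time of a function $F$ are
\[
t_{\rm rel}=\sup_F\frac{\Var F}{\cE(F)},\qquad
\IAT(F)=\sum_{m\ge0}\operatorname{corr}\{F(\mathsf X_0),F(\mathsf X_m)\},
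\]
the supremum being over non-constant $F\in L^2(\pi_n)$. The next proposition is an instance of the decomposition bounds mentioned in the introduction. It serves as a benchmark.

\begin{prop}\label{prop:range}
Let $q$ be any positive density, and fix $\ell,\tau,b,d$. There is a constant $M$ such that $n/M\le t_{\rm rel}\le Mn^2$ for all large $n$.
\end{prop}
\begin{proof} See Section~\ref{sec:props}. \end{proof}

\section{Towards the Best Achievable Performance}\label{sec:results}

\subsection{Relaxation Time and Weak Convergence}

We first define the constant that appears in the results. Let
\[
\alpha=\frac{s^2}{1-s^2}\in(0,1),\qquad \beta=\frac1\alpha,\qquad \kappa=\frac{\sin\pi\alpha}{\pi\alpha}.
\]
Let $\zeta=1/4+\xi^2$, where $\xi$ has density
\begin{equation}\label{eq:xi}
x\mapsto\frac{\alpha\sin\pi\alpha}{(1-\alpha)(\cosh 2\pi\alpha x-\cos\pi\alpha)},\qquad x\in\R,
\end{equation}
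and let $S_j$ be the sum of $j$ independent copies of $\zeta$. For $t\ge0$, put
\begin{equation}\label{eq:Theta}
\Theta(t)=\kappa^{2/(1+\alpha)}\exp\Big\{\sum_{j\ge1}\Big(\frac{1-\alpha}{2}\Big)^j\,\E\log(t+S_j)\Big\}.
\end{equation}
This is finite and positive, because $S_j\ge1/4$ and $\E\zeta<\infty$.

Next let $\eps=\tau\ell^2\Phi(-\ell/2)/n$, and let $u=u_n$ be the largest positive solution of
\begin{equation}\label{eq:u}
2b\,q(u)=\eps u^3.
\end{equation}
The time scale of the algorithm is
\[
T_n=\frac{4nf(u)^2}{\Theta(0)\,\eps u^4}.
\]
Its dependence on the tuning parameters takes a simple form.

\begin{prop}\label{prop:T}
Under (Q), for fixed $\ell,\tau,b,d$, we have $u^2\sim2s^2\log n$ and
\begin{equation}\label{eq:T}
T_n\sim\frac{t_n}{b^{2s^2}\{\tau\ell^2\Phi(-\ell/2)\}^{1-2s^2}},
\end{equation}
where the sequence $t_n=n^{2-2s^2+o(1)}$ depends only on $q$. If $q=\mathcal N(0,s^2)$, one can take
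\[
t_n=\frac{2}{\pi\Theta(0)}\Big(\frac{\pi s^2}{2}\Big)^{s^2}n^{2-2s^2}(2s^2\log n)^{3s^2-2}.
\]
\end{prop}
\begin{proof} See Section~\ref{sec:props}. \end{proof}

We can now give our principal result.

\begin{thm}\label{thm:main}
Consider the stationary chain of Section~\ref{sec:context} under (Q), with $\ell,\tau,b,d$ fixed. As $n\to\infty$:
\begin{enumerate}
\item[(a)] $t_{\rm rel}\sim T_n$;
\item[(b)] $\IAT(K)\sim T_n$, whereas the first parameter satisfies $\IAT(X_1)=O(n)$;
\item[(c)] the process $Z^n(t)=z_{K(\lfloor T_nt\rfloor)}$, $t\ge0$, converges weakly in the Skorokhod topology to the solution of
\[
dZ(t)=-Z(t)\,dt+\sqrt2\,dB(t),\qquad Z(0)\sim\mathcal N(0,1),
\]
where $B$ is a Wiener process independent of $Z(0)$.
\end{enumerate}
\end{thm}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

As $s^2$ ranges over $(0,1/2)$, the exponent $2-2s^2$ fills the interval left open by Proposition~\ref{prop:range}.

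The following heuristic explains equation \eqref{eq:u}. A parameter of size $u$ occurs about once every $1/\mu$ models, where $\mu=2f(u)/u$. When it is the last parameter, it dies with probability about $bq(u)/f(u)$ per iteration. It is therefore a barrier that the model indicator takes about $u/(2bq(u))$ iterations to cross. The parameter updates change the height of this barrier appreciably in about $1/(\eps u^2)$ iterations. Equation \eqref{eq:u} makes these two times equal. Lower barriers are crossed, and higher ones are waited out.

\subsection{Optimisation}\label{sec:opt}

Gagnon et al.\ (2019) minimise the sum of the integrated autocorrelation times of the model indicator and the first parameter. By Theorem~\ref{thm:main}, this criterion and the relaxation time are both equivalent to \eqref{eq:T}.

The function $\ell^2\Phi(-\ell/2)$ is the one maximised by Roberts et al.\ (1997). Its maximiser is $\ell^*\approx2.38$, at which the limiting acceptance rate $2\Phi(-\ell/2)$ of the updates is about $0.234$. Here this rule is optimal for the model indicator itself, whose limit does not depend on $\ell$ in the bounded case. In the family \eqref{eq:A}, it remains to maximise $(1-\tau)^{2s^2}\tau^{1-2s^2}$.

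\begin{cor}\label{cor:opt}
Assume (Q).
\begin{enumerate}
\item[(a)] In the family \eqref{eq:A}, for every fixed $A>0$, the asymptotically optimal fixed tuning is $\ell=\ell^*$ and $\tau=1-2s^2$.
\item[(b)] Let $T_n^*$ be the right-hand side of \eqref{eq:T} at $\ell=\ell^*$, $\tau=1-2s^2$ and $b=2s^2$. For every fixed $\ell$ and every sequence $(\tau_n,b_n,d_n)$ of move probabilities,
\[
\liminf_{n\to\infty}t_{\rm rel}/T_n^*\ge1.
\]
The constant $1$ cannot be improved. For $\ell=\ell^*$ and move probabilities $(1-2s^2,\,2s^2-d,\,d)$, the ratio converges to $(1-d/(2s^2))^{-2s^2}$, which tends to $1$ as $d\to0$.
\end{enumerate}
\end{cor}
\begin{proof} See Section~\ref{sec:props}. \end{proof}

\section{Practical Considerations}\label{sec:practice}

Let $r$ be the fraction of proposed model switches that are accepted. For settings beyond their theorem, Gagnon et al.\ (2019, Section 4.1) suggest an update probability that simplifies to $\tau_r=\sqrt r/(1+\sqrt r)$. In the family \eqref{eq:A}, the limit of $r$ as $n\to\infty$ is
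\[
r=\frac{2}{A+1}\int (Aq)\wedge f\;\le\;2\int q\wedge f .
\]
By Theorem~\ref{thm:main}, using $\tau_r$ in place of $1-2s^2$ multiplies the relaxation time asymptotically by
\[
\Big(\frac{1-2s^2}{\tau_r}\Big)^{1-2s^2}\Big(\frac{2s^2}{1-\tau_r}\Big)^{2s^2}.
\]
Take $q=\mathcal N(0,s^2)$ and let $s\to0$. Then $\int q\wedge f\to0$, so $\tau_r\to0$, while the optimal probability tends to $1$. The factor above therefore tends to infinity. By contrast, the choice $\tau=1/2$ loses a factor of less than $2$ for every $s^2<1/2$.

A high acceptance rate does not rule out slow mixing either. For any $s^2<1/2$, there are densities satisfying (Q) that are arbitrarily close to $f$ in total variation. With $A=1$ they give values of $r$ arbitrarily close to $1$, and their relaxation time is still $n^{2-2s^2+o(1)}$.

These statements concern the limit $n\to\infty$ for a fixed $q$. We do not prove a rate of convergence. Since the level $u$ grows only like $\sqrt{\log n}$, the constants need not be accurate in moderate dimension. When it is feasible, widening $q$ is a better remedy than retuning $\tau$, because it improves the exponent.

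\section{Conclusion}

For a Gaussian product target and birth proposals satisfying (Q), we have found the asymptotic relaxation time of the RJ algorithm, the limit of its model indicator, and its optimal tuning. The $0.234$ rule survives. The time scale $n$ does not, and the advice on the frequency of model switches is reversed. This does not contradict the theorem of Gagnon et al.\ (2019), but it shows that some tail condition on $q$ is needed for its conclusions. The boundary case $s^2=1/2$ and non-Gaussian $f$ are not treated here.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We compare the Dirichlet form of the chain with that of the Ornstein--Uhlenbeck process. The main input is Lemma~\ref{lem:window} in Section~\ref{sec:lemmas}, which gives the effective conductance of a window of consecutive models. Throughout, $n$ is large, $M$ denotes a constant independent of $n$ that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

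\subsection{Dirichlet Form}\label{sec:dirichlet}

Put
\[
c(x)=\{bq(x)/f(x)\}\wedge d,\qquad \mu=2f(u)/u,\qquad D=n/T_n .
\]
By \eqref{eq:u} and Proposition~\ref{prop:T},
\begin{equation}\label{eq:scales}
c(u)\mu=\eps u^2,\qquad D=\Theta(0)c(u)/\mu,\qquad \mu=n^{-s^2+o(1)},\qquad D=n^{2s^2-1+o(1)} .
\end{equation}
Fix $\gamma\in(s^2,1/2)$ and let $L=\lfloor n^\gamma\rfloor$. Then $nD=o(L^2)$. Also, by \eqref{eq:pn}, $p_n(k')/p_n(k)\to1$ uniformly for $|k-k'|\le2L$.

For $F\in L^2(\pi_n)$, write $F_k=F(k,\cdot)$, and let $\bar F_k$ and $\sd(F_k)$ be its mean and standard deviation under $f$. Let $Q_k$ be the centred normal density with covariance $\ell^2(n+k)^{-1}I$, in the dimension of its argument. Then $\cE=\sum_{k\ge1}\mathcal W_k+\sum_{k\ge2}\mathcal B_k$, where
\begin{align*}
\mathcal W_k(F)&=\frac{\tau p_n(k)}2\iint\{f(\mathbf x)\wedge f(\mathbf y)\}\,Q_k(\mathbf y-\mathbf x)\,(F_k(\mathbf y)-F_k(\mathbf x))^2\,d\mathbf x\,d\mathbf y,\\
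\mathcal B_k(F)&=(1+o(1))\,p_n(k)\int c(x_{n+k})\,(F_k-F_{k-1})^2f(\mathbf x)\,d\mathbf x .
\end{align*}
Here $F_{k-1}$ is evaluated at the first $n+k-1$ coordinates, and the $o(1)$ is uniform in $k$ and $F$.

Theorem 1 of Andrieu et al.\ (2024) shows that random walk Metropolis on $\mathcal N(0,I_m)$, with proposal covariance $\ell^2I_m/m$, has spectral gap at least $1.972\times10^{-4}\,\ell^2e^{-2\ell^2}/m$. Hence
\begin{equation}\label{eq:within}
p_n(k)\sd(F_k)^2\le Mn\,\mathcal W_k(F).
\end{equation}

For a sequence $g=(g_k)$, define $\mathcal D_n(g)=n\sum_{k<N}p_n(k)(g_{k+1}-g_k)^2$. Let $\check g$ interpolate linearly between the points $(z_k,g_k)$ and be constant outside $[z_1,z_N]$. By \eqref{eq:pn},
\begin{equation}\label{eq:interp}
\int(\check g')^2f\le(1+o(1))\mathcal D_n(g),\qquad
\sum_{k\le N}\int_{z_k}^{z_{k+1}}(\check g-g_k)^2f\le\frac Mn\mathcal D_n(g).
\end{equation}
The Gaussian Poincar\'e inequality therefore gives, uniformly in $g$,
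\begin{equation}\label{eq:poincare}
\Var(g_K)\le(1+o(1))\mathcal D_n(g).
\end{equation}

\subsection{Proof of Parts (a) and (b)}

Write $\cE_{k,l}=\sum_{i=k+1}^{k+l}(\mathcal W_i+\mathcal B_i)$. Lemma~\ref{lem:window} establishes two statements, uniformly in $L\le l\le2L$ and $1\le k\le N-l$.
\begin{itemize}
\item[(W1)] There is a function $G$ on Models $k,\dots,k+l$, with values in $[0,1]$, such that $G_k=1$, $G_{k+l}=0$ and $\cE_{k,l}(G)\le(1+o(1))p_n(k)D/l$.
\item[(W2)] Uniformly in $F\in L^2(\pi_n)$,
\[
|\bar F_{k+l}-\bar F_k|\le(1+o(1))\Big\{\frac{l\,\cE_{k,l}(F)}{D\,p_n(k)}\Big\}^{1/2}+2\sd(F_k)+2\sd(F_{k+l}).
\]
\end{itemize}

\emph{Test functions.} Let $h$ be Lipschitz on $\R$. Divide $\{1,\dots,N\}$ into windows $\{k,\dots,k+l\}$ with $l\in[L,2L]$ that overlap only at their endpoints. On each window, set
\[
H_n=h(z_k)\,G+h(z_{k+l})\,(1-G),
\]
with $G$ from (W1). These definitions agree at the endpoints. Since $(h(z_{k+l})-h(z_k))^2\le ln^{-1/2}\int_{z_k}^{z_{k+l}}(h')^2$, summing over windows and using \eqref{eq:pn} gives
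\begin{equation}\label{eq:recovery}
\sup|H_n-h(z_K)|\to0,\qquad \limsup_n T_n\cE(H_n)\le\int(h')^2f .
\end{equation}

\emph{Arbitrary functions.} For $F\in L^2(\pi_n)$, let $\Sigma_l=\sum_{k\le N-l}p_n(k)(\bar F_{k+l}-\bar F_k)^2$. We have $\sum_k\cE_{k,l}\le l\cE$. For $l\in[L,2L]$, Minkowski's inequality, (W2) and \eqref{eq:within} thus yield
\[
\Sigma_l\le\big\{(1+o(1))lD^{-1/2}+M\sqrt n\big\}^2\cE(F)=(1+o(1))\frac{l^2}{D}\cE(F).
\]
An increment of length $l<L$ is the difference of two increments of lengths $L+l$ and $L$: pass through $k+l+L$ if this is at most $N$, and through $k-L$ otherwise. Hence $\Sigma_l\le ML^2D^{-1}\cE(F)$ for $l<L$ as well.

Let $g_k=L^{-1}\sum_{i=0}^{L-1}\bar F_{k+i}$ for $k\le N-L+1$, and $g_k=g_{N-L+1}$ for larger $k$. Then $\mathcal D_n(g)=n\Sigma_L/L^2$. By Jensen's inequality and \eqref{eq:within},
\[
\|F-g_K\|^2\le Mn\cE(F)+\frac ML\sum_{l<L}\Sigma_l\le M(n+L^2/D)\cE(F).
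\]
Since $D\to0$ and $L^2=o(n)$, we obtain, uniformly in $F$,
\begin{equation}\label{eq:coarse}
\mathcal D_n(g)\le(1+o(1))T_n\cE(F),\qquad \|F-g_K\|^2\le o(1)\,T_n\cE(F).
\end{equation}

\emph{Part (a).} Inequalities \eqref{eq:poincare} and \eqref{eq:coarse} give $\Var F\le(1+o(1))T_n\cE(F)$ for all $F$. Conversely, take $h(z)=z$ in \eqref{eq:recovery}. Then $\Var H_n\to1$ and $\cE(H_n)\le(1+o(1))/T_n$.

\emph{Part (b).} The chain stays put with positive probability from every state, so $-1$ is not an eigenvalue of $P_n$. By the spectral theorem, the series defining $\IAT(F)$ converges and
\[
\IAT(F)=\sup_G\frac{\Cov(F,G)^2}{\Var(F)\,\cE(G)}\le t_{\rm rel}.
\]
For $F=z_K$, taking $G=H_n$ as in part (a) gives the matching lower bound. For $F=X_1$ we have $\E[X_1\mid K]=0$, so \eqref{eq:within} gives $\Cov(X_1,G)^2\le Mn\cE(G)$.

\subsection{Proof of Part (c)}

We first recall a maximal inequality, which comes from the forward and backward martingale decomposition of Lyons and Zheng (1988):
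\begin{equation}\label{eq:max}
\E\max_{m\le R}F(\mathsf X_m)^2\le M\{\|F\|^2+R\,\cE(F)\},\qquad R\ge1.
\end{equation}
To see this, let $e_m=F(\mathsf X_m)-P_nF(\mathsf X_{m-1})$, $e_m^*=F(\mathsf X_{m-1})-P_nF(\mathsf X_m)$ and $U=(P_n-I)F$. Then
\[
2\{F(\mathsf X_m)-F(\mathsf X_0)\}=\sum_{i=1}^m(e_i-e_i^*)-U(\mathsf X_m)+U(\mathsf X_0).
\]
The $e_i$ are martingale differences, and by reversibility so are the $e_i^*$ in reversed time. Each of $e_i$, $e_i^*$ and $U(\mathsf X_i)$ has second moment at most $2\cE(F)$. Doob's inequality now gives \eqref{eq:max}.

Let $h\in C_c^\infty(\R)$, $\mathcal Gh(z)=h''(z)-zh'(z)$ and $h_1=h-\mathcal Gh$. Let $F_n$ solve
\begin{equation}\label{eq:resolvent}
F_n+T_n(I-P_n)F_n=h_1(z_K).
\end{equation}
This function minimises
\[
\mathcal J_n(F)=\|F\|^2+T_n\cE(F)-2\E[F\,h_1(z_K)],
\]
and $\|F_n\|^2+T_n\cE(F_n)$ is bounded. Apply \eqref{eq:coarse} and \eqref{eq:interp} to $F_n$. If $I$ is a compact interval containing the support of $h$ in its interior, then
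\[
\mathcal J_n(F_n)\ge\int_I\{\check g^2+(\check g')^2-2\check gh_1\}f-o(1)\ge-\int\{h^2+(h')^2\}f-o(1).
\]
The second inequality follows from $\int\check gh_1f=\int(\check gh+\check g'h')f$ by completing the squares. On the other hand, \eqref{eq:recovery} gives $\mathcal J_n(H_n)\le-\int\{h^2+(h')^2\}f+o(1)$. Therefore
\[
\|F_n-H_n\|^2+T_n\cE(F_n-H_n)=\mathcal J_n(H_n)-\mathcal J_n(F_n)\to0 .
\]
By \eqref{eq:max} and \eqref{eq:recovery}, $\max_{m\le tT_n}|F_n(\mathsf X_m)-h(z_{K(m)})|\to0$ in $L^2$ for every $t$.

By \eqref{eq:resolvent}, $F_n(\mathsf X_m)-T_n^{-1}\sum_{i<m}\{F_n(\mathsf X_i)-h_1(z_{K(i)})\}$ is a martingale. It follows that
\begin{equation}\label{eq:mart}
h(Z^n(t))-\int_0^t\mathcal Gh(Z^n(t'))\,dt'
\end{equation}
differs from a martingale by a process whose supremum on any bounded interval tends to $0$ in $L^2$.

Apply this to $h$ and to $h^2$. For uniformly bounded stopping times $\varsigma_n$ and numbers $\delta_n\downarrow0$, optional stopping gives $\E\{h(Z^n(\varsigma_n+\delta_n))-h(Z^n(\varsigma_n))\}^2\to0$. So $h(Z^n)$ is tight, by the criterion of Aldous (1978). Moreover, \eqref{eq:max} and \eqref{eq:recovery}, applied to the identity function, show that $\sup_{t'\le t}|Z^n(t')|$ is bounded in $L^2$. Choosing $h$ equal to the identity on a large interval, we see that $Z^n$ is tight.

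The jumps of $Z^n$ have size $n^{-1/2}$, so every limit point is continuous. It has initial law $\mathcal N(0,1)$ and, by \eqref{eq:mart}, it solves the martingale problem for $\mathcal G$ on $C_c^\infty(\R)$. That problem is well posed, which proves (c). \qed

\section{Results Used in the Proof of Theorem~\ref{thm:main}}\label{sec:lemmas}

Lemmas~\ref{lem:szego} and~\ref{lem:one} solve a variational problem for a single parameter. Lemma~\ref{lem:network} uses it to compute the conductance of a Gaussian comparison chain. Lemma~\ref{lem:window} transfers the result to the RJ algorithm.

Let $\mathbb S=\{z\in\mathbb C:1/2<\operatorname{Re}z<(1+\beta)/2\}$. The function
\[
\Psi(z)=\frac{\sin\pi\alpha(z-1)}{\sin\pi\alpha z}
\]
is a M\"obius function of $e^{2\pi i\alpha z}$, has modulus $1$ on $\partial\mathbb S$, and vanishes at $1$. It therefore maps $\mathbb S$ conformally onto the unit disc. The harmonic measure of $\mathbb S$ seen from $1$ is
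\[
\omega(dz)=\frac{|\Psi'(z)|\,|dz|}{2\pi},\qquad\text{where }\Psi'(z)=\frac{\pi\alpha\sin\pi\alpha}{\sin^2\pi\alpha z}.
\]
Integrating the harmonic function $\operatorname{Re}z$ shows that the left boundary line has mass $1-\alpha$. Conditionally on that line, $\operatorname{Im}z$ has density \eqref{eq:xi}, so $|z|^2$ is distributed as $\zeta$. The function $\log|(z-1)/\Psi(z)|$ is harmonic near the closed strip and grows logarithmically. Consequently,
\begin{equation}\label{eq:logdist}
\int\log|z-1|\,\omega(dz)=-\log|\Psi'(1)|=\log\kappa .
\end{equation}
For a function $w$ on $\R$ and a weight $W$ on $\partial\mathbb S$, write
\[
\hat w(z)=\int e^{-zy}w(y)\,dy,\qquad \|w\|_W^2=\frac1{2\pi}\int_{\partial\mathbb S}W|\hat w|^2\,|dz|.
\]

\begin{lemma}\label{lem:szego}
Let $W$ be continuous and positive on $\partial\mathbb S$, with $W(\bar z)=W(z)$, and suppose that $W$ and $1/W$ are polynomially bounded. Then
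\[
\inf\{\|w\|_W^2:\ w\in C_c^\infty(\R)\text{ real},\ \hat w(1)=1\}\le\kappa\exp\int\log W\,d\omega .
\]
\end{lemma}

\begin{proof}
Szeg\H{o}'s theorem (Hoffman, 1962, Chapter 4), transported from the disc by $\Psi$, states that
\[
\inf_p\int|p\circ\Psi|^2W\,d\omega=\exp\int\log W\,d\omega,
\]
where $p$ ranges over polynomials with $p(0)=1$. For such a polynomial, let $g(z)=p(\Psi(z))\sin\pi\alpha/\sin\pi\alpha z$. Then $g(1)=1$ and $|g|^2|dz|/(2\pi)=\kappa|p\circ\Psi|^2d\omega$.

The function $g$ is holomorphic in the wider strip $0<\operatorname{Re}z<\beta$, where it decays exponentially in $|\operatorname{Im}z|$. By Fourier inversion and shifts of the contour, $g=\hat w$ for a function $w$ such that $e^{-xy}w(y)$ is a Schwartz function of $y$ for every $x\in(0,\beta)$. Smooth cut-offs of $w$ therefore approximate both $\|w\|_W$ and $\hat w(1)$, and they can be renormalised so that $\hat w(1)=1$. By the symmetry of $W$, taking the real part does not increase $\|\cdot\|_W$.
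\end{proof}

From now on, $\eta=\log n/\sqrt n$, and $c_v(x)=c(\sqrt v\,x)$ for a sequence $v=1+O(\eta)$. We let $X,X_1,X_2,\dots$ be independent standard normal variables. The operator $\cH=-\Delta+\mathbf x\cdot\nabla$ multiplies a Hermite polynomial by its total degree. For $V\in L^2(f)$, we write $V_0=\E V,V_1,V_2,\dots$ for its coefficients in the orthonormal Hermite basis.

The next lemma looks at the Ornstein--Uhlenbeck dynamics near the high level $u$. There it becomes a Brownian motion with drift, as in Brown and Resnick (1977).

\begin{lemma}\label{lem:one}
Let $\phi$ be continuous on $[0,\infty)$, with $(t\wedge1)/M\le\phi(t)\le M(1+t)$. Define
\[
\mathcal I(V)=\E[c_v(X)V(X)^2]+c(u)\sum_{i\ge1}\phi(i/u^2)V_i^2 .
\]
Then, as $n\to\infty$,
\[
\frac{\mu}{c(u)}\inf_{\E V=1}\mathcal I(V)\to\mathcal K(\phi):=\kappa\exp\{(1-\alpha)\E\log\phi(\zeta)\}.
\]
\end{lemma}

\begin{proof}
\emph{Rescaling.} The variable $Y=(X^2-u^2)/2$ has density $\mu\varrho_n(y)^2e^{-y}$, where
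\[
\varrho_n(y)=(1+2y/u^2)^{-1/4}\,\mathbf 1(y>-u^2/2).
\]
By (Q), the derivative of $\log c$ with respect to $x^2/2$ tends to $-\beta$. Also $(v-1)u^2\to0$. Fix $\beta'\in(1,\beta)$. With $y=(x^2-u^2)/2$, it follows that
\begin{equation}\label{eq:clocal}
\frac{c_v(x)}{c(u)}\to e^{-\beta y}\ \text{ locally uniformly in }y,\qquad
\frac{c(u)}{c_v(x)}\le Me^{\beta'y}\ \text{ for }y\le0.
\end{equation}

Let $\cA=-\partial_y^2+\partial_y$ on $L^2(e^{-y}dy)$. Multiplication by $e^{-y/2}$ turns it into $-\partial_y^2+1/4$ on $L^2(dy)$. So $C_c^\infty(\R)$ is a core, and $\cA$ multiplies $\hat w(z)$ by $|z|^2$ on the line $\operatorname{Re}z=1/2$.

The map $w(Y)\mapsto\sqrt\mu\,\varrho_nw$ embeds the even functions of $L^2(f)$ isometrically in $L^2(e^{-y}dy)$. Let $\cA_n$ be the image of $\cH/u^2$ under this map, extended by zero on the orthogonal complement. We have
\[
u^{-2}\cH[w(Y)]=(1+2Y/u^2)(\cA w)(Y)-u^{-2}w'(Y),
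\]
so $\cA_nw\to\cA w$ for $w\in C_c^\infty(\R)$. Convergence on a core implies strong resolvent convergence (Kato, 1976, Corollary VIII.1.6). Let $w$ be bounded and vanish near $-\infty$, so that $\varrho_nw\to w$ in $L^2(e^{-y}dy)$. For every bounded continuous $g$, we conclude that
\begin{equation}\label{eq:spectral}
\frac1\mu\sum_{i\ge0}g(i/u^2)\,[w(Y)]_i^2\to\frac1{2\pi}\int_{\operatorname{Re}z=1/2}g(|z|^2)|\hat w(z)|^2\,|dz| .
\end{equation}
If $w\in C_c^\infty(\R)$, then $\|\cA_n(\varrho_nw)\|$ is bounded, so \eqref{eq:spectral} extends to continuous $g$ of linear growth.

Let $W(z)=\phi(|z|^2)$ on the left line of $\partial\mathbb S$, and $W=1$ on the right line. Then $\kappa\exp\int\log W\,d\omega=\mathcal K(\phi)$.

\emph{Upper bound.} Take a real $w\in C_c^\infty(\R)$ with $\hat w(1)=1$, so that $\E w(Y)\sim\mu$. By \eqref{eq:clocal} and Plancherel's identity,
\[
\frac{\E[c_v(X)w(Y)^2]}{c(u)\mu}\to\int e^{-(1+\beta)y}w^2\,dy=\frac1{2\pi}\int_{\operatorname{Re}z=(1+\beta)/2}|\hat w|^2\,|dz|.
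\]
Together with \eqref{eq:spectral}, this shows that $V=w(Y)/\E w(Y)$ satisfies $\mu\mathcal I(V)/c(u)\le\|w\|_W^2+o(1)$. Lemma~\ref{lem:szego} gives the upper bound.

\emph{Lower bound.} For any $w$ of the same kind, define $\chi(y)=\int_{-\infty}^ye^{t}w(-t)\,dt$. Then $\chi=0$ near $-\infty$ and $\chi=1$ near $+\infty$. The transform of $\chi$ for $\operatorname{Re}z>0$, and that of $\chi-1$ for $\operatorname{Re}z<0$, are both given by $\hat w(1-z)/z$. Put $U=\chi(Y)$, so that $\E U$ and $\E|U|^{4/3}$ are $O(\mu)$. If $\E V=1$, then
\[
1-\E U=\E[V(1-U)]+\sum_{i\ge1}V_iU_i .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
(1-\E U)^2\le\frac{\mu\,\mathcal I(V)}{c(u)}\Big\{\frac1\mu\E\Big[\frac{c(u)}{c_v(X)}(1-U)^2\Big]+\frac1\mu\sum_{i\ge1}\frac{U_i^2}{\phi(i/u^2)}\Big\}.
\end{equation}
The first term in braces tends to $\int(1-\chi)^2e^{(\beta-1)y}dy$. Indeed, \eqref{eq:clocal} permits dominated convergence on $y\ge-u^2/4$, and the remaining range contributes $O(u^2e^{-(\beta'-1)u^2/4})$.

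For the second term, Gaussian hypercontractivity (Nelson, 1973) gives $\sum_i3^{-i}U_i^2\le\|U\|_{4/3}^2=O(\mu^{3/2})$. The indices $i\le u^2/5$ thus contribute $O(u^23^{u^2/5}\mu^{1/2})$. This tends to $0$, since $\mu\le e^{-u^2/2}$ and $(\log3)/5<1/4$. The other indices are handled by \eqref{eq:spectral} with $g(t)=1/\phi(t\vee\frac15)$.

Now use Plancherel's identity for the first term, and substitute $1-z$ for $z$ in both. The braces in \eqref{eq:dual} are then at most $\|w\|_{W^*}^2+o(1)$, where $W^*(z)=1/(W(z)|z-1|^2)$. By Lemma~\ref{lem:szego} and \eqref{eq:logdist},
\[
\inf_w\|w\|_{W^*}^2\le\kappa\cdot\kappa^{-2}\exp\Big(-\int\log W\,d\omega\Big)=\frac1{\mathcal K(\phi)}.
\]
Inserting this in \eqref{eq:dual} completes the proof.
\end{proof}

\begin{lemma}\label{lem:network}
Let $a=2\Phi(-\ell/2)$ and $\lambda_j=\tau a(1-\rho^j)$, where $1-\rho\sim\ell^2/(2n)$. For square integrable functions $G_i=G_i(X_1,\dots,X_i)$, $0\le i\le l$, define
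\[
\mathcal Q_l(G)=\sum_{i=1}^l\Big\{\E[c_v(X_i)(G_i-G_{i-1})^2]+\E[G_i\,\lambda_{\cH}G_i]\Big\},
\]
where $\lambda_{\cH}$ multiplies Hermite polynomials of degree $j$ by $\lambda_j$. Uniformly in $l\in[L,2L]$, both
\[
\inf\{\mathcal Q_l(G):G_0=1,\ G_l=0\}\qquad\text{and}\qquad\inf\{\mathcal Q_l(G):G_0=1,\ \E G_l=0\}
\]
are equal to $(1+o(1))D/l$.
\end{lemma}

\begin{proof}
It suffices to bound the first infimum from above and the second from below. For each fixed $J\ge1$ we have, uniformly in $j$,
\[
(1-o(1))\lambda_j^-\le\lambda_j\le(1+o(1))\lambda_j^+,\qquad\text{where }\lambda_j^+=\eps j,\quad\lambda_j^-=\eps(j\wedge Ju^2).
\]
We may therefore take $\lambda=\lambda^+$ in the first problem and $\lambda=\lambda^-$ in the second.

\emph{Step 1: an exact recursion.} For a sequence $\psi$ with values in $[0,\infty]$, let
\[
C_j(\psi)=\inf_{\E V=1}\Big\{\E[c_v(X)V^2]+\sum_{i\ge1}\psi_{j+i}V_i^2\Big\},
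\]
with the convention $\infty\cdot0=0$. This is non-decreasing in $\psi$. Moreover, $C_j(\theta\psi)\le\theta C_j(\psi)$ for $\theta\ge1$, and the reverse inequality holds for $0<\theta\le1$.

We encode the constraint on $G_l$ by an infinite cost. In the first problem, set $\psi_j^{(0)}=\infty$ for all $j\ge0$. In the second, set $\psi_0^{(0)}=\infty$ and $\psi_j^{(0)}=\lambda_j$ for $j\ge1$. Given $G_{l-r}$, minimise over the later functions the sum of $\E[G_{l-r}\lambda_{\cH}G_{l-r}]$ and the last $r$ terms of $\mathcal Q_l$. We claim that the infimum is $\E[G_{l-r}\psi^{(r)}_{\cH}G_{l-r}]$, where
\begin{equation}\label{eq:recursion}
\psi_j^{(r+1)}=\lambda_j+\Big(\frac1{\psi_j^{(r)}}+\frac1{C_j(\psi^{(r)})}\Big)^{-1}.
\end{equation}
To prove this by induction, put $i=l-r$ and expand $G_{i-1}$ and $G_i$ in Hermite polynomials of $X_1,\dots,X_{i-1}$. Since $c_v(X_i)$ does not involve these variables, the problem splits into a separate problem for each polynomial. Consider one of degree $j$, with coefficient $g$ in $G_{i-1}$ and coefficient $g-V(X_i)$ in $G_i$. Its cost is
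\[
\lambda_jg^2+\psi_j^{(r)}(g-V_0)^2+\E[c_v(X)V^2]+\sum_{m\ge1}\psi_{j+m}^{(r)}V_m^2 .
\]
For fixed $V_0$, the last two terms have infimum $V_0^2C_j(\psi^{(r)})$. Minimising over $V_0$ gives \eqref{eq:recursion}. Coefficients of finite total cost define a square integrable $G_i$, because $\psi_j^{(r)}\ge\lambda_1>0$ for $j\ge1$.

The required infimum is $\psi_0^{(l)}$. Since $\lambda_0=0$, the recursion gives
\begin{equation}\label{eq:series}
\frac1{\psi_0^{(l)}}=\sum_{r=0}^{l-1}\frac1{C_0(\psi^{(r)})}.
\end{equation}

\emph{Step 2: approximate fixed points.} Let $\varphi(t)=\sqrt{t\,\Theta(t)}$. Definition \eqref{eq:Theta} gives
\[
\log\Theta(t)=\log\kappa+\tfrac{1-\alpha}2\,\E\log\{(t+\zeta)\Theta(t+\zeta)\},
\]
which says that
\begin{equation}\label{eq:fixed}
\Theta(t)=\mathcal K(\varphi(t+\cdot)).
\end{equation}
The function $\Theta$ is continuous and non-decreasing. The function $\Theta(t)/t$ is non-increasing, because $\sum_{j\ge1}((1-\alpha)/2)^j<1$. Hence $\varphi$ is non-decreasing and $\varphi(t)/t$ is non-increasing.

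For a function $g$ on $[0,\infty)$, write $g^-(t)=g(t\wedge J)$ and $g^+(t)=g(t\wedge J)\max(1,t/J)$. Define
\[
\psi_j^\pm=c(u)\varphi^\pm(j/u^2),\qquad D_j^\pm=\frac{c(u)}\mu\Theta^\pm(j/u^2),\qquad \Lambda=\frac{u\sqrt{\Theta(J)}}\mu .
\]
By \eqref{eq:scales}, $D_0^\pm=D$ and $\Lambda\log n=o(L)$. For $j\ge1$ and $t=(j/u^2)\wedge J$, we also have
\begin{equation}\label{eq:ratios}
\frac{\lambda_j^\pm}{\psi_j^\pm}=\frac{\psi_j^\pm}{D_j^\pm}=\mu\sqrt{\frac t{\Theta(t)}}\in\Big[\frac1\Lambda,\ \mu\sqrt{\frac J{\Theta(0)}}\Big].
\end{equation}

Fix $\delta>0$, and choose $J\ge1$ with $\E\zeta/J<\delta$. We claim that, for large $n$ and all $j\ge0$,
\begin{equation}\label{eq:subsuper}
C_j(\psi^+)\le e^\delta D_j^+,\qquad C_j(\psi^-)\ge e^{-\delta}D_j^-.
\end{equation}
Let $\mathcal K_n^\pm(t)$ be the rescaled infimum in Lemma~\ref{lem:one} for $\phi=\varphi^\pm(t+\cdot)$, so that $C_j(\psi^\pm)=c(u)\mathcal K_n^\pm(j/u^2)/\mu$. These functions are non-decreasing in $t$ and converge pointwise to the continuous functions $\mathcal K(\varphi^\pm(t+\cdot))$. The convergence is therefore uniform on $[0,J]$. For $t\le J$, the monotonicity properties of $\varphi$ give
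\[
|\log\varphi^\pm(t+\zeta)-\log\varphi(t+\zeta)|\le\log(1+\zeta/J)\le\zeta/J.
\]
With \eqref{eq:fixed}, this proves \eqref{eq:subsuper} for $j\le Ju^2$. For $t\ge J$ we have $\mathcal K_n^-(t)=\mathcal K_n^-(J)$. We also have $\mathcal K_n^+(t)\le(t/J)\mathcal K_n^+(J)$, because $\varphi^+(t+\cdot)\le(t/J)\varphi^+(J+\cdot)$. This covers the remaining $j$.

\emph{Step 3: upper bound in the first problem.} Suppose that $\psi_j^{(r)}\le\theta\psi_j^+$ for all $j\ge1$, with $\theta\ge e^{3\delta}$. Then $C_j(\psi^{(r)})\le\theta e^\delta D_j^+$. For large $n$, \eqref{eq:ratios} gives $\psi_j^++e^\delta D_j^+\le e^{2\delta}D_j^+$. By \eqref{eq:recursion} and \eqref{eq:ratios},
\begin{align*}
\psi_j^{(r+1)}&\le\lambda_j^++\theta\psi_j^+-\frac{\theta(\psi_j^+)^2}{\psi_j^++e^\delta D_j^+}\\
&\le\theta\psi_j^+-(\theta e^{-2\delta}-1)\lambda_j^+
\le\theta\Big(1-\frac{e^{-2\delta}-e^{-3\delta}}\Lambda\Big)\psi_j^+ .
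\end{align*}
We can start at $r=1$ with $\theta=n$, since $\psi_j^{(1)}\le\lambda_j^++1$ and $\psi_j^+\ge\psi_1^+=n^{s^2-1+o(1)}$. After $O(\Lambda\log n)=o(L)$ steps, the bound holds with $\theta=e^{3\delta}$, and it persists from then on. Thus all but $o(L)$ terms in \eqref{eq:series} are at least $e^{-4\delta}/D$. It follows that $\psi_0^{(l)}\le(e^{4\delta}+o(1))D/l$.

\emph{Step 4: lower bound in the second problem.} Suppose that $\psi_j^{(r)}\ge\theta\psi_j^-$ for all $j\ge1$, with $0<\theta\le e^{-2\delta}$. Then $C_j(\psi^{(r)})\ge\theta e^{-\delta}D_j^-$. Using $(1/x+1/y)^{-1}\ge x-x^2/y$ and \eqref{eq:ratios}, we get
\[
\psi_j^{(r+1)}\ge\lambda_j^-+\theta(\psi_j^--e^\delta\lambda_j^-)\ge\Big(\theta+\frac{1-e^{-\delta}}\Lambda\Big)\psi_j^- .
\]
Initially $\psi_j^{(0)}=\lambda_j^-\ge\psi_j^-/\Lambda$. The bound therefore holds at step $r$ with
\[
\theta_r=\min\{e^{-2\delta},\ (1-e^{-\delta})(r+1)/\Lambda\}.
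\]
By \eqref{eq:series},
\[
\frac1{\psi_0^{(l)}}\le\frac{e^\delta}D\sum_{r<l}\frac1{\theta_r}\le\frac{e^{3\delta}l+O(\Lambda\log n)}D=(e^{3\delta}+o(1))\frac lD .
\]
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:window}
Statements (W1) and (W2) hold uniformly in $L\le l\le2L$ and $1\le k\le N-l$.
\end{lemma}

\begin{proof}
We argue along arbitrary sequences $k=k_n$ and $l=l_n$, which gives the uniformity. Write the parameters of Model $k+i$ as $(\mathbf w,\mathbf x)$, where $\mathbf w\in\R^m$ with $m=n+k$, and $\mathbf x\in\R^i$.

\emph{Step 1: comparison in one coordinate.} Let $\sigma^2=\ell^2/n$. All the proposal variances lie in $[\sigma^2/(1+\eta),\sigma^2]$. For $x,y\in\R$, put $\bar x=(x+y)/2$ and $e=y-x$. Let $\nu_+$ and $\nu_-$ be the densities on $\R^2$ under which $\bar x$ and $e$ are independent centred normal variables, with variances
\[
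(1,\ \sigma^2)\quad\text{for }\nu_+,\qquad\Big(\frac1{1+\eta},\ \frac{\sigma^2}{1+2\eta}\Big)\quad\text{for }\nu_- .
\]
We have $\sqrt{f(x)f(y)}\le f(\bar x)$. Since $\eta^2/\sigma^2\to\infty$, we also have
\[
x^2\vee y^2=(|\bar x|+|e|/2)^2\le(1+\eta)\bar x^2+(1+1/\eta)e^2/4\le(1+\eta)\bar x^2+\eta e^2/\sigma^2 .
\]
For every model $k'$, it follows that
\begin{equation}\label{eq:pair}
\sqrt{f(x)f(y)}\,Q_{k'}(e)\le(1+\eta)\nu_+(x,y),\qquad
\{f(x)\wedge f(y)\}\,Q_{k'}(e)\ge(1-2\eta)\nu_-(x,y).
\end{equation}
Under $\nu_\pm$, both coordinates have the $\mathcal N(0,v_\pm)$ density $f_\pm$, where $v_-<1<v_+$ and $v_\pm=1+O(\eta)$. Their correlation satisfies $1-\rho_\pm\sim\sigma^2/2$. Moreover,
\begin{equation}\label{eq:marg}
\sqrt{v_-}\,f_-\le f\le\sqrt{v_+}\,f_+ .
\end{equation}
Because $L\eta\to0$, taking products of \eqref{eq:pair} or \eqref{eq:marg} over at most $2L$ coordinates costs only a factor $1+o(1)$. Finally, once the coordinates are divided by $\sqrt{v_\pm}$, Mehler's formula identifies $\frac12\int(G(\mathbf y)-G(\mathbf x))^2\nu_\pm^{\otimes i}$ with $\E[G\,(1-\rho_\pm^{\cH})G]$. We write $\mathcal Q_l^\pm$ for the form of Lemma~\ref{lem:network} with parameters $(v_\pm,\rho_\pm)$, with this rescaling understood.

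\emph{Step 2: proof of (W1).} Let $G$ depend only on $\mathbf x$. In an update, the logarithm of the acceptance ratio is $\Delta+R$, where $\Delta=\log\{f(\mathbf y)/f(\mathbf x)\}$ and $R=\log\{f(\mathbf w')/f(\mathbf w)\}$. Given $|\mathbf w'-\mathbf w|=r$, we have $R\sim\mathcal N(-r^2/2,r^2)$. Averaging over $R$ gives
\[
\E[1\wedge e^{\Delta+R}]=e^{\Delta/2}e^{-r^2/8}\,\E e^{-|\Delta+rX|/2}
\le e^{\Delta/2}e^{-r^2/8}\,\E e^{-|rX|/2}=e^{\Delta/2}\,2\Phi(-r/2).
\]
The inequality holds because a convolution of two symmetric unimodal functions is largest at zero. Since $r\to\ell$ in probability, the average over $(\mathbf w,\mathbf w')$ is at most $(a+o(1))e^{\Delta/2}$, uniformly in $\Delta$. Now $f(\mathbf x)e^{\Delta/2}=\sqrt{f(\mathbf x)f(\mathbf y)}$, so \eqref{eq:pair} and \eqref{eq:marg} yield
\[
\cE_{k,l}(G)\le(1+o(1))\,p_n(k)\,\mathcal Q_l^+(G).
\]
Choose $G$ nearly optimal for the first problem of Lemma~\ref{lem:network}. Truncating it to $[0,1]$ does not increase $\cE_{k,l}$, and (W1) follows.

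\emph{Step 3: a common proposal for $\mathbf w$.} On $\R^m$, let $\underline Q=\min_{0\le i\le l}Q_{k+i}$. If $\mathbf e\sim Q_k$, then $m|\mathbf e|^2/\ell^2=m+O_P(\sqrt m)$. Hence, uniformly in $i\le l$,
\[
\log\frac{Q_{k+i}(\mathbf e)}{Q_k(\mathbf e)}=\frac m2\log\Big(1+\frac im\Big)-\frac{i|\mathbf e|^2}{2\ell^2}=O(L^2/n)+O_P(L/\sqrt n).
\]
This tends to $0$ in probability, so $\int\underline Q\to1$.

The symmetric measure $\{f(\mathbf w)\wedge f(\mathbf w')\}\underline Q(\mathbf w'-\mathbf w)\,d\mathbf w\,d\mathbf w'$ has a marginal density of the form $a_n(\mathbf w)f(\mathbf w)$, with $0\le a_n\le1$. When $|\mathbf w|^2/m\to1$, the logarithm of $f(\mathbf w+\mathbf e)/f(\mathbf w)$ converges in law to $\mathcal N(-\ell^2/2,\ell^2)$. Thus $a_n\to a$ in probability under $f$.

Restrict this measure to the pairs with $a_n(\mathbf w)\vee a_n(\mathbf w')\le a+\delta_n$, where $\delta_n\to0$ slowly enough that the discarded mass tends to $0$. We obtain a symmetric measure $\mathfrak m$ of mass $a+o(1)$, whose normalised marginal density satisfies $\tilde f\le(1+o(1))f$.

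\emph{Step 4: proof of (W2).} Given $F$, define $G_i(\mathbf x)=\int F_{k+i}(\mathbf w,\mathbf x)\tilde f(\mathbf w)\,d\mathbf w$ for $0\le i\le l$. A minimum of two products is at least the product of the minima. By \eqref{eq:pair}, the measure in the integral defining $\mathcal W_{k+i}$ therefore dominates $(1-o(1))\,\mathfrak m\otimes\nu_-^{\otimes i}$. By \eqref{eq:marg}, the density $f$ in $\mathcal B_{k+i}$ dominates $(1-o(1))\,\tilde f\otimes f_-^{\otimes i}$. Jensen's inequality, applied in $(\mathbf w,\mathbf w')$ and in $\mathbf w$ respectively, gives
\[
\cE_{k,l}(F)\ge(1-o(1))\,p_n(k)\,\mathcal Q_l^-(G)\ge(1-o(1))\,p_n(k)\frac Dl\Big(G_0-\int G_l\,f_-^{\otimes l}\Big)^2.
\]
The last step uses Lemma~\ref{lem:network}, together with the fact that $\mathcal Q_l^-$ is quadratic and is unchanged when the same constant is added to every $G_i$.

The numbers $G_0$ and $\int G_lf_-^{\otimes l}$ are the means of $F_k$ and $F_{k+l}$ under probability densities bounded by $2f$. They therefore differ from $\bar F_k$ and $\bar F_{k+l}$ by at most $2\sd(F_k)$ and $2\sd(F_{k+l})$. This proves (W2).
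\end{proof}

\section{Proofs of Propositions~\ref{prop:range} and~\ref{prop:T} and Corollary~\ref{cor:opt}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
The lower bound follows from $\cE(z_K)\le1/(2n)$ and $\Var z_K\to1$. For the upper bound, note that the formula for $\mathcal B_k$ and inequalities \eqref{eq:within} and \eqref{eq:poincare} do not use (Q). Let $\bar c=\int cf>0$. With $c$ evaluated at the last coordinate of Model $k$,
\[
\bar c\,(\bar F_k-\bar F_{k-1})=\int c\,(F_k-F_{k-1})f-\int c\,(F_k-\bar F_k)f .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:within},
\[
p_n(k)(\bar F_k-\bar F_{k-1})^2\le M\{\mathcal B_k(F)+n\mathcal W_k(F)\}.
\]
Hence $\mathcal D_n(\bar F)\le Mn^2\cE(F)$. The result follows from \eqref{eq:within}, \eqref{eq:poincare} and the law of total variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Equation \eqref{eq:u} reads $\log\{u^3/q(u)\}=\log(2b/\eps)$. By (Q), the derivative of the left-hand side with respect to $u^2$ tends to $1/(2s^2)$. So the largest solution exists and satisfies $u^2\sim2s^2\log n$.

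Let $u_0$ be the largest solution when $b/\eps$ is replaced by $n$. The mean value theorem gives $u^2-u_0^2\to2s^2\log\{b/(n\eps)\}$, and so $f(u)^2/f(u_0)^2\to(n\eps/b)^{2s^2}$. This proves \eqref{eq:T} with
\[
t_n=\frac{4n^2f(u_0)^2}{\Theta(0)u_0^4}=n^{2-2s^2+o(1)}.
\]
For $q=\mathcal N(0,s^2)$, the equation for $u_0$ gives $e^{-u_0^2}=(\pi s^2/2)^{s^2}(u_0^3/n)^{2s^2}$. Substituting this and $u_0^2\sim2s^2\log n$ yields the stated formula, up to a factor $1+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Subject to $b+\tau\le1$, the product $b^{2s^2}\tau^{1-2s^2}$ is largest at $(\tau,b)=(1-2s^2,2s^2)$. With Theorem~\ref{thm:main} and \eqref{eq:T}, this proves (a), and it proves (b) for fixed move probabilities.

For general sequences, pass to a subsequence along which the lower limit is attained and $(\tau_n,b_n,d_n)\to(\tau,b,d)$. The Dirichlet form is non-decreasing in each move probability and homogeneous of degree one in the three together. For $\delta>0$, it is therefore eventually at most $1+3\delta$ times the form with the fixed probabilities $(\tau+\delta,b+\delta,d+\delta)/(1+3\delta)$. Hence $\liminf t_{\rm rel}/T_n^*\ge1/(1+3\delta)$, and we let $\delta\to0$.
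\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Aldous, D. (1978). Stopping times and tightness. \emph{Ann. Probab.} 6, 335--340.
\item Andrieu, C., Lee, A., Power, S., Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34. arXiv:2211.08959.
\item arXiv:2612.27202 (2026). Universality and scaling limits of random walks in dynamically resampled heavy-tailed resistance environments. Preprint.
\item Brown, B.M., Resnick, S.I. (1977). Extreme values of independent stochastic processes. \emph{J. Appl. Probab.} 14, 732--739.
\item Gagnon, P., B\'edard, M., Desgagn\'e, A. (2019). Weak convergence and optimal tuning of the reversible jump algorithm. \emph{Math. Comput. Simulation} 161, 32--51. arXiv:1612.05653.
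\item Gagnon, P., Doucet, A. (2021). Nonreversible jump algorithms for Bayesian nested model selection. \emph{J. Comput. Graph. Statist.} 30, 312--323. arXiv:1911.01340.
\item Green, P.J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} 82, 711--732.
\item Harrison, A.K., Zwanzig, R. (1985). Transport on a dynamically disordered lattice. \emph{Phys. Rev. A} 32, 1072--1075.
\item Hoffman, K. (1962). \emph{Banach Spaces of Analytic Functions}. Prentice-Hall.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Kawazu, K., Kesten, H. (1984). On birth and death processes in symmetric random environment. \emph{J. Stat. Phys.} 37, 561--576.
\item Lyons, T.J., Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
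\item Madras, N., Randall, D. (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 581--606.
\item Mengersen, K.L., Tweedie, R.L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 101--121.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\item Peres, Y., Stauffer, A., Steif, J.E. (2015). Random walks on dynamical percolation: mixing times, mean squared displacement and hitting times. \emph{Probab. Theory Related Fields} 162, 487--530.
\item Qin, Q. (2024). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.
\item Roberts, G.O., Gelman, A., Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.
\item Zanella, G., B\'edard, M., Kendall, W.S. (2017). A Dirichlet form approach to MCMC optimal scaling. \emph{Stochastic Process. Appl.} 127, 4053--4082.
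\end{list}

\end{document}
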